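# A Cube-Root Law for Heterogeneous Diffusion Networks with Least-Squares Combiners

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decoupled adapt-then-combine (D-ATC) scheme, each node runs its own adaptive filter and learns convex combiners that minimize its own mean-square error. We determine how well such a network can track a random walk when the combiners are learned by least squares. The analysis is in closed loop, holds almost surely, and does not assume that the combiners converge. The answer is governed by a critical size $N_*=[\sigma_v^2/(\sigma_u^2\sigma_q^2)]^{1/3}$, formed from the noise, regressor and drift variances. For slow drifts, no node attains a mean-square deviation below $0.46\,N_*\mathrm{Tr}(\mathbf Q)$, where $\mathbf Q$ is the drift covariance. This holds for every undirected topology, every number of nodes and all local filters, linear or not. On well-connected graphs, LMS nodes come within a constant factor of the larger of this floor and the centralized bound. On these graphs, the centralized bound can be attained to first order if and only if $N=o(N_*)$. The floor is caused by feedback among the combiners, and it disappears when the same learning rule is run along a spanning tree.

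**Index Terms.** Adaptive combiners, diffusion networks, least squares, performance limits, tracking.

## I. Introduction

A main attraction of diffusion networks is that local exchanges can replace a fusion center. For a fixed network and small step sizes, suitable static combiners make diffusion match the centralized stochastic-gradient solution [3], [4]. These combiners depend on statistics that the nodes seldom know, so many rules have been proposed to learn them [5]–[8]. The protocol of [9] also comes with universality guarantees relative to non-cooperative operation.

Learning the combiners is hardest when the nodes run different filters, because no common model of their errors is available. For this case, Fernandez-Bes *et al.* [1], [2] proposed D-ATC. Each node keeps a purely local estimate and mixes it with the combined estimates of its neighbors, using weights fitted to its own mean-square error (MSE). The scheme performs very well in the experiments of [1], but the analysis there assumes static combiners. This leaves open the question behind the design: *does node-wise minimization of the MSE let a network use the information of all its nodes?*

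We show that it does, but only up to a critical size. Consider $N$ equally informed nodes, linked as a complete graph or a two-sided expander, that track a slowly drifting vector of length $M$. With least-squares (LS) combiners, the smallest mean-square deviation (MSD) over all choices of local filters is of order

$$
M\,\frac{\sigma_q\sigma_v}{\sigma_u\sqrt N}\;+\;M\Big(\frac{\sigma_q^2\sigma_v}{\sigma_u}\Big)^{2/3}.
$$

The first term is the centralized bound. The second does not depend on $N$, and it dominates when $N>N_*$. This size need not be large. The fast tracking experiment of [1] has $M=50$, $\mathrm{Tr}(\mathbf Q)=10^{-4}$ and $\sigma_u^2=1$, which for $\sigma_v^2=0.2$ gives $N_*\approx46$.

The mechanism is as follows. Either of two neighbors can copy the other at the cost of one step of drift, $\mathrm{Tr}(\mathbf Q)$. Local optimality then limits the new contribution of each node to a power of that order. We prove that such contributions, however they are designed, need about $N_*$ iterations to move the network after a change in the parameter.

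The closest earlier results concern social learning. Frongillo, Schoenebeck and Tamuz [10] showed that best-response weights track a random walk suboptimally on the complete graph. Dasaratha, Golub and Hak [11] showed that aggregation can fail without diverse signals or without negative weights. In both works the covariances are known and the private input is a single fresh measurement. The idea that accurate public information suppresses the use of private information appears in Vives [12], who found a cube-root learning rate for a static state observed through a noisy public signal. Huang, Strack and Tamuz [13] used the same idea to bound the learning speed on any strongly connected network, for a static finite state and finitely many actions. These works do not give the tracking floor or the critical size, and they do not cover arbitrary local filters with weights learned from data.

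Our upper bound uses an observation of Kearns, Roth and Ryu [14]: an LS learner that improves little on one of its inputs must be close to that input. Their setting, for which [15] gives optimal rates, is a fixed distribution on an acyclic graph.

The contributions of this paper are the following:

1. We prove that D-ATC with LS combiners is stable and node-wise optimal in closed loop, for arbitrary stable local filters (Lemma 1).
2. We establish the tracking floor for all undirected graphs and all such filters (Theorem 1). This is the main result.
3. We bound the loss with respect to any convex fusion of the local estimates (Theorem 2), and deduce that the floor and the critical size are sharp in order (Theorem 3).
4. We show that the same LS rule escapes the floor when the combiners form no feedback loop (Theorem 4).

Section II describes the scheme, and Section III contains its analysis. Section IV removes the feedback, and Section V concludes. Two derivations are deferred to the appendices.

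### A. Notation

Vectors and matrices are in boldface, $\mathbf 1$ is the all-ones vector, and $(\cdot)^+$ is the pseudoinverse. For vector sequences we write

$$
\langle\mathbf a,\mathbf b\rangle_T=\frac1T\sum_{n=1}^T\mathbf a^\top(n)\mathbf b(n),\qquad \|\mathbf a\|_T^2=\langle\mathbf a,\mathbf a\rangle_T .
$$

Unless stated otherwise, $o(\cdot)$ and $O(\cdot)$ refer to $T\to\infty$ for a fixed network, and hold almost surely (a.s.).

| Symbol | Meaning |
|---|---|
| $\bar{\mathcal N}_k$ | Neighbors of node $k$, excluding $k$ |
| $\tilde{\boldsymbol\psi}_k(n)=\mathbf w_o(n)-\boldsymbol\psi_k(n)$ | Error of the local estimate |
| $\tilde{\mathbf w}_k(n)=\mathbf w_o(n)-\mathbf w_k(n)$ | Error of the combined estimate |
| $\mathbf r_\ell(n)=\mathbf w_o(n)-\mathbf w_\ell(n-1)$ | Error of the estimate received from $\ell$ |
| $\zeta_k=\mathbb E\Vert\tilde{\boldsymbol\psi}_k(n)\Vert^2$ | MSD of the local filter |
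| $m_k(T)=\Vert\tilde{\mathbf w}_k\Vert_T^2$ | Time-averaged MSD of node $k$ |
| $\tau=\mathrm{Tr}(\mathbf Q)$ | Drift power per iteration |

## II. Decoupled Diffusion with MSE-Based Adaptive Combiners

### A. The D-ATC strategy

The network is a connected undirected graph with $N$ nodes. At time $n\ge1$, node $k$ observes a regressor $\mathbf u_k(n)\in\mathbb R^M$ and

$$
d_k(n)=\mathbf u_k^\top(n)\mathbf w_o(n)+v_k(n). \tag{1}
$$

It then computes

$$
(\boldsymbol\eta_k(n),\boldsymbol\psi_k(n))=\Phi_k\big(\boldsymbol\eta_k(n-1),\mathbf u_k(n),d_k(n)\big), \tag{2}
$$

$$
\mathbf w_k(n)=c_{kk}(n)\boldsymbol\psi_k(n)+\sum_{\ell\in\bar{\mathcal N}_k}c_{\ell k}(n)\mathbf w_\ell(n-1)=\mathbf X_k(n)\mathbf c_k(n). \tag{3}
$$

The state $\boldsymbol\eta_k$ and the measurable map $\Phi_k$ are arbitrary. They may differ among nodes, and they may be designed with full knowledge of the network and its statistics. The columns of $\mathbf X_k(n)$ are the estimates being combined. The vector $\mathbf c_k(n)$ lies in the simplex $\mathcal C_k$ of nonnegative vectors with unit sum.

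### B. Least-squares combiners

The criterion of [1] for node $k$ is the mean square of $d_k(n)-\mathbf u_k^\top(n)\mathbf w_k(n-1)$. Its regularized LS version is

$$
\mathbf c_k(n)=\arg\min_{\mathbf c\in\mathcal C_k}\ \epsilon\|\mathbf c\|^2+\sum_{i=1}^n\big[d_k(i)-\mathbf u_k^\top(i)\mathbf X_k(i-1)\mathbf c\big]^2,\qquad\epsilon>0. \tag{4}
$$

We initialize with any $\mathbf X_k(0)$ and set $\mathbf w_k(0)=\mathbf X_k(0)\mathbf c_k(0)$.

Rule (4) corresponds to a unit forgetting factor. It differs from the implementation in [1] in two further respects. The constraint is imposed exactly instead of by clipping, and the neighbors' estimates enter the fit with the same delay as in (3).

## III. Theoretical Analysis of D-ATC with LS Combiners

### A. Data model and definitions

**A1)** $\mathbf w_o(n)=\mathbf w_o(n-1)+\mathbf q(n)$, where $\mathbf q(n)$ is zero-mean Gaussian with covariance $\mathbf Q=\sigma_q^2\mathbf I_M$.

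**A2)** The regressors and noises are zero-mean Gaussian, with covariances $\sigma_{u,k}^2\mathbf I_M$ and variances $\sigma_{v,k}^2$. All variances are positive. The increments, regressors and noises are mutually independent over time and nodes, and independent of the initial conditions.

**A3)** The local filters are in steady state. That is, the joint sequence $\{\mathbf q(n),\mathbf u_k(n),v_k(n),\tilde{\boldsymbol\psi}_k(n):k\le N\}$ is stationary and ergodic. The local errors and the initial errors have finite fourth moments.

Because of the decoupling, A3 places no condition on the evolution of the combiners. We write $\mathcal F_n$ for the history up to time $n$, including the initial conditions. Define

$$
J_k=\frac{\sigma_{u,k}^2}{\sigma_{v,k}^2},\quad J=\sum_kJ_k,\quad N_e=\frac{J}{J_{\max}},\quad \alpha=\sigma_q^2J_{\max},\quad N_*=\alpha^{-1/3},\quad n_0=\min\{N_e,N_*\}. \tag{5}
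$$

Thus $N_e$ is the effective number of nodes, and $N_e=N$ if all nodes are equally informed. The centralized benchmark is

$$
\mathrm{MSD}_c=\tau x,\qquad\text{where } x>0 \text{ solves } x(x+1)=\frac1{\alpha N_e}. \tag{6}
$$

Note that $(\alpha N_e)^{-1/2}-\frac12\le x\le(\alpha N_e)^{-1/2}$. This benchmark is the steady-state posterior Cramér–Rao bound [16] for an estimator that sees all the data. It is rederived in Section III-C.

Two averaging facts are used repeatedly.

**F1)** If the conditional variances of a martingale difference sequence add up to $W_T$, then its partial sums are $O(1+W_T^{1/2+\delta})$ a.s., for every $\delta>0$ [17], [18].

Call a $[0,1]$-valued sequence $\beta$ *slow* if $\sum_{n\le T}|\beta(n)-\beta(n-1)|^2=O(T^{3/4})$. Delays and finite products of slow sequences are slow, as are finite sums that stay in $[0,1]$.

**F2)** Let $Y$ be stationary, ergodic and square integrable. Then a.s., for every slow $\beta$,
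$$\sum_{n\le T}\beta(n)[Y(n)-\mathbb EY]=o(T).$$

To see F2, replace $Y(n)$ by its average $Y_H(n)$ over $H$ consecutive instants. By shifting the index and applying Cauchy–Schwarz, this changes the sum by $o(T)$. The ergodic theorem then bounds the upper limit of the normalized sum, in absolute value, by $\mathbb E|Y_H-\mathbb EY|$. This tends to zero as $H\to\infty$.

### B. Closed-loop stability analysis

Let $\tilde{\mathbf X}_k(n)=\mathbf w_o(n)\mathbf 1^\top-\mathbf X_k(n)$. Its columns are $\tilde{\boldsymbol\psi}_k(n)$ and $\mathbf r_\ell(n)=\tilde{\mathbf w}_\ell(n-1)+\mathbf q(n)$, $\ell\in\bar{\mathcal N}_k$. For a horizon $T$, define the *hindsight error*

$$
\mathbf h_k(n)=\tilde{\mathbf X}_k(n)\mathbf c_k(T),\qquad n\le T.
$$

It is the error of the final combiners applied to the inputs that the node actually received. The combiners may fail to converge, so $\mathbf h_k$ need not be close to $\tilde{\mathbf w}_k$. We will only use the fact that their powers agree.

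**Lemma 1.** *Under A1–A3, the following hold a.s. at every node, even if the links are directed.*

*(a) $m_k(T)=O(1)$ and $\max_{n\le T}\|\tilde{\mathbf w}_k(n)\|^2=O(T^{3/4})$.*

*(b) Every combiner $c_{\ell k}(n)$ is slow.*

*(c) $\|\mathbf h_k\|_T^2=m_k(T)+o(1)$. Moreover, for every sequence $\mathbf z(n)=\tilde{\mathbf X}_k(n)\mathbf c$ with $\mathbf c\in\mathcal C_k$,*

$$
\|\mathbf z-\mathbf h_k\|_T^2\le\|\mathbf z\|_T^2-m_k(T)+o(1). \tag{7}
$$

The proof is in Appendix A. We now use the fact that the links are bidirectional.

**Lemma 2.** *For neighbors $k$ and $\ell$, let $\delta_{k\ell}=\|\mathbf r_\ell-\mathbf h_k\|_T^2$. Then, a.s.,*

$$
\delta_{k\ell}+\delta_{\ell k}\le2\tau+o(1),\qquad |m_k(T)-m_\ell(T)|\le\tau+o(1), \tag{8}
$$

$$
c_{kk}(T)\Big[\sqrt{\zeta_k}-\sqrt{m_k(T)}\Big]\le\sqrt{2\tau}+o(1). \tag{9}
$$

*Proof.* By F1 and Lemma 1(a), $\|\mathbf r_\ell\|_T^2=m_\ell(T)+\tau+o(1)$. Hence (7) gives
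$$0\le\delta_{k\ell}\le m_\ell(T)-m_k(T)+\tau+o(1).$$
Combining this with the same inequality for $\delta_{\ell k}$ proves (8).

Since the combiners add up to one,
$$c_{kk}(T)(\tilde{\boldsymbol\psi}_k-\mathbf h_k)=\sum_{\ell\in\bar{\mathcal N}_k}c_{\ell k}(T)(\mathbf h_k-\mathbf r_\ell).$$
The right side has norm at most $\sqrt{2\tau}+o(1)$. On the left, $\|\tilde{\boldsymbol\psi}_k-\mathbf h_k\|_T\ge\sqrt{\zeta_k}-\sqrt{m_k(T)}-o(1)$. ∎

### C. A lower bound on the tracking error

Inequality (9) says that a noisy local filter receives a small weight. We next show that a filter that is not noisy must react slowly. For a set $\mathcal S$ of nodes, let
$$\mathbf s_{\mathcal S}(n)=\sum_{j\in\mathcal S}\mathbf u_j(n)v_j(n)/\sigma_{v,j}^2 .$$

**Lemma 3.** *Let $0\le t<n$. Suppose that $\hat{\mathbf w}$ is determined by $\mathcal F_{n-t-1}$ and by the data $\{\mathbf u_j(i),d_j(i)\}$ with $j\in\mathcal S$ and $n-t\le i\le n$. If $\mathbf e=\mathbf w_o(n)-\hat{\mathbf w}$ is square integrable, then*

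$$
\mathbb E\Big\{\mathbf e^\top\Big[\frac{\mathbf q(n-t)}{\sigma_q^2}-\sum_{i=0}^t\mathbf s_{\mathcal S}(n-i)\Big]\ \Big|\ \mathcal F_{n-t-1}\Big\}=M. \tag{10}
$$

*Proof.* Condition also on the regressors, and fix a coordinate unit vector $\mathbf b$. Add $\vartheta\mathbf b$ to $\mathbf q(n-t)$, and subtract $\vartheta\,\mathbf u_j^\top(i)\mathbf b$ from each $v_j(i)$ in the stated range. This translation leaves the data, and hence $\hat{\mathbf w}$, unchanged. It therefore adds exactly $\vartheta$ to $\mathbf b^\top\mathbf e$.

Gaussian integration by parts along this direction shows that $\mathbf b^\top\mathbf e$ times the corresponding entry of the bracket has conditional mean one. No smoothness of $\hat{\mathbf w}$ is needed, because $\mathbf b^\top\mathbf e$ is affine along the direction. Summing over the $M$ coordinates gives (10). ∎

We also need an algebraic identity. For any $x>0$ and any square-summable sequence with $y(-1)=1$,

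$$
\sum_{t\ge0}\Big\{y^2(t)+x(x+1)[y(t)-y(t-1)]^2\Big\}=x+\sum_{t\ge0}\big[(x+1)y(t)-xy(t-1)\big]^2. \tag{11}
$$

Indeed, the summands on the two sides differ by $x[y^2(t-1)-y^2(t)]$, which telescopes.

For local filter $j$, define
$$y_j(t)=\frac1\tau\,\mathbb E\{\tilde{\boldsymbol\psi}_j^\top(n)\mathbf q(n-t)\},\qquad g_j(t)=1-y_j(t),$$
and set $y_j(-1)=1$. Thus $g_j(t)$ is the fraction of a parameter change that the filter has absorbed after $t$ iterations. Let $x_1>0$ solve $x_1(x_1+1)=1/\alpha$, so that $x_1\ge\alpha^{-1/2}-\frac12$. We claim that

$$
|g_j(t)|\le\sqrt{(t+1)\,\alpha\,\zeta_j/\tau},\qquad \zeta_j\ge\tau x_1. \tag{12}
$$

The vectors $\mathbf q(n-i)$ and $\mathbf s_{\{j\}}(n-i)$, $i\ge0$, are mutually orthogonal, with powers $\tau$ and $MJ_j$. By (10),
$$Mg_j(t)=-\mathbb E\Big\{\tilde{\boldsymbol\psi}_j^\top(n)\sum_{i=0}^t\mathbf s_{\{j\}}(n-i)\Big\}.$$
Cauchy–Schwarz and $J_j/M\le\alpha/\tau$ give the first bound in (12).

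Differencing in $t$ shows that the correlation of $\tilde{\boldsymbol\psi}_j(n)$ with $\mathbf s_{\{j\}}(n-t)$ is $M[y_j(t)-y_j(t-1)]$. Bessel's inequality then yields
$$\zeta_j\ge\sum_{t\ge0}\Big\{\tau y_j^2(t)+\frac M{J_j}[y_j(t)-y_j(t-1)]^2\Big\},$$
and (11) with $x_1$ gives the second bound. Taking $\mathcal S$ to be the whole network, the same argument gives (6).

**Theorem 1 (tracking floor).** *Consider (2)–(4) under A1–A3, with any undirected graph and any local filters. Almost surely, at every node $k$,*

$$
\liminf_{T\to\infty}m_k(T)\ \ge\ \mathrm{MSD}_c+\tau\Big\lfloor\frac{\min\{N_e,N_*\}}{200}\Big\rfloor. \tag{13}
$$

*Moreover, there is an absolute constant $\alpha_0>0$ such that, if $\alpha\le\alpha_0$,*

$$
\liminf_{T\to\infty}m_k(T)\ \ge\ 0.46\,\tau N_*. \tag{14}
$$

*Proof.* Fix $k$ and a sample path on which the countably many a.s. statements used below hold. Let $m=\liminf m_k(T)$. By Lemma 1(a), there is a sequence of even $T$ along which $m_k(T)\to m$.

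Write $\langle\cdot,\cdot\rangle'_T$ for averages over $T/2<n\le T$. Every convergent full average has the same limit over this window. Along the chosen sequence,
$$\langle\tilde{\mathbf w}_k,\tilde{\mathbf w}_k\rangle'_T=2m_k(T)-m_k(T/2)\le m+o(1).$$
After a diagonal extraction, the limits
$$y(t)=\lim\frac1\tau\langle\tilde{\mathbf w}_k,\mathbf q(\cdot-t)\rangle'_T,\qquad t\ge0,$$
exist. Set $y(-1)=1$.

*Step 1: the MSD in terms of $y$.* Apply Lemma 3 to $\mathbf w_k(n)$, with $\mathcal S$ the whole network. Along each residue class of $n$ modulo $t+1$, the integrand of (10) minus $M$ is a martingale difference sequence.

Let $B(n)=\max_j\|\tilde{\mathbf w}_j(n)\|$. By (3), $\|\tilde{\mathbf w}_k(n)\|\le B(n-t-1)+U(n)$, where
$$U(n)=\sum_{i=0}^t\Big(\|\mathbf q(n-i)\|+\max_j\|\tilde{\boldsymbol\psi}_j(n-i)\|\Big)$$
is stationary with a finite fourth moment. Each conditional variance is thus at most a constant times $B^2(n-t-1)$, plus a nonnegative term of bounded mean. The former terms add up to $O(T)$ by Lemma 1(a). The latter add up to $O(T^{3/2})$, since their series with weights $n^{-3/2}$ converges a.s. By F1, identity (10) therefore holds for time averages.

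It follows that
$$\langle\tilde{\mathbf w}_k,\mathbf s_{\mathcal S}(\cdot-t)\rangle'_T\to M[y(t)-y(t-1)].$$
The sequences $\mathbf q(\cdot-t)$ and $\mathbf s_{\mathcal S}(\cdot-t)$ are asymptotically orthogonal, with powers $\tau$ and $MJ$. Also, $M/J=\tau x(x+1)$. Bessel's inequality shows that $m/\tau$ is at least the left side of (11). Hence

$$
\frac m\tau\ge\sum_{t\ge0}y^2(t),\qquad \frac m\tau\ge x+\sum_{t\ge0}\big[(x+1)y(t)-xy(t-1)\big]^2. \tag{15}
$$

*Step 2: small self-weights.* Suppose that an integer $L\ge1$ and a number $0<\theta<1$ satisfy
$$2m+L\tau\le\theta^2\tau x_1.$$
Let $j$ be within $L$ hops of $k$, and let $T/2-L\le n\le T$. By (8), (12) and the inequality $m_k(n)\le(T/n)m_k(T)$,
$$m_j(n)\le2m+L\tau+o(1)\le\theta^2\zeta_j+o(1).$$
Inequality (9) at time $n$ now gives, uniformly over these $j$ and $n$,

$$
c_{jj}(n)\sqrt{\zeta_j}\le\frac{\sqrt{2\tau}}{1-\theta}+o(1). \tag{16}
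$$

*Step 3: slow response.* Fix $t<L$. Iterating (3) $t+1$ times gives the convex combination

$$
\mathbf w_k(n)=\sum_{s=0}^t\sum_jp_{j,s}(n)\,c_{jj}(n-s)\,\boldsymbol\psi_j(n-s)+\sum_\ell p_{\ell,t+1}(n)\,\mathbf w_\ell(n-t-1). \tag{17}
$$

Here $p_{j,0}$ is the indicator of $j=k$, and $p_{\ell,s+1}(n)=\sum_{j\ne\ell}p_{j,s}(n)c_{\ell j}(n-s)$, with zero combiners on absent links. These weights are slow and satisfy $\sum_jp_{j,s}\le1$. The weight $p_{j,s}$ vanishes unless $j$ is within $s$ hops of $k$.

Use (17) to expand the window average of $\tilde{\mathbf w}_k^\top(n)\mathbf q(n-t)-\tau$. There are two kinds of terms.

- The sequence $[\mathbf w_o(n)-\boldsymbol\psi_j(n-s)]^\top\mathbf q(n-t)-\tau$ is stationary and ergodic, with mean $-\tau g_j(t-s)$. By F2, it can be replaced by this mean.
- The sequence $[\mathbf w_o(n)-\mathbf w_\ell(n-t-1)]^\top\mathbf q(n-t)-\tau$ equals a zero-mean stationary ergodic sequence plus $\tilde{\mathbf w}_\ell^\top(n-t-1)\mathbf q(n-t)$. The former averages out by F2. In the latter, replacing the weight $p_{\ell,t+1}(n)$ by $p_{\ell,t+1}(n-t-1)$ changes the sum by $O(T^{7/8}\sqrt{\log T})$, by Cauchy–Schwarz. What remains is a martingale, which is $o(T)$ by F1.

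Consequently, $1-y(t)$ is the limit of the window averages of
$$\sum_{s=0}^t\sum_jp_{j,s}(n)\,c_{jj}(n-s)\,g_j(t-s).$$
When (12) and (16) are multiplied, the local MSD $\zeta_j$ cancels. We obtain a bound that involves neither the filters nor the graph:

$$
1-y(t)\le\frac{\sqrt{2\alpha}}{1-\theta}\sum_{i=1}^{t+1}\sqrt i,\qquad 0\le t<L. \tag{18}
$$

*Step 4: proof of (13).* If $n_0<200$, then (15) suffices. Otherwise, let $L=\lfloor n_0/40\rfloor\ge n_0/50$, and suppose that $m<\tau(x+L/4)$. Since $x_1\ge0.99\,\alpha^{-1/2}$,
$$\frac{2m+L\tau}{\tau x_1}\le\frac1{0.99}\Big(\frac2{\sqrt{N_e}}+\frac{3}{80\sqrt{N_*}}\Big)<\frac14 .$$
So we may take $\theta=\frac12$, and (18) gives $1-y(t)\le F:=3\sqrt\alpha\,L^{3/2}$ for $t<L$. Moreover,
$$\frac{(L+x)F}{L}\le3\Big[\Big(\frac L{N_*}\Big)^{3/2}+\Big(\frac L{N_e}\Big)^{1/2}\Big]<\frac12 .$$
Therefore
$$\sum_{t=0}^{L-1}\big[(x+1)y(t)-xy(t-1)\big]=\sum_{t=0}^{L-1}y(t)-x\,[1-y(L-1)]\ge L-(L+x)F\ge\frac L2 .$$
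By Cauchy–Schwarz, the squares of these $L$ terms add up to at least $L/4$. Then (15) contradicts our supposition. Hence $m\ge\tau(x+L/4)\ge\tau(x+n_0/200)$.

*Step 5: proof of (14).* We may assume that $m\le\tau N_*$. Take $L=\lfloor N_*\rfloor$ and $\theta^2=3N_*/x_1$, which tends to zero with $\alpha$. By (18),
$$y(t)\ge1-\frac{2\sqrt2}{3(1-\theta)}\Big(\frac{t+2}{N_*}\Big)^{3/2},\qquad t<L,$$
and the right side is positive for small $\alpha$. The first inequality in (15) then bounds $m/(\tau N_*)$ from below by a Riemann sum that depends only on $\alpha$. As $\alpha\to0$, this sum tends to
$$\int_0^1\Big(1-\frac{2\sqrt2}3u^{3/2}\Big)^2du=\frac{11}9-\frac{8\sqrt2}{15}>0.467 .\qquad∎$$

The floor is not an effect of the noise incurred in learning the combiners. Rule (4) entered the proof only through Lemma 1. By the ergodic theorem, that lemma also holds for stable static combiners whenever each $\mathbf c_k$ minimizes the MSD of node $k$ given the steady-state statistics of its inputs. Theorem 1 therefore applies to all such combiners.

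### D. An upper bound for heterogeneous nodes

Suppose now that the graph is not bipartite. Let $\mathbf G$ be a symmetric matrix that is positive on the links and zero elsewhere, with entries adding up to one. Define
$$\boldsymbol\pi=\mathbf G\mathbf 1,\qquad\boldsymbol\Pi=\mathrm{diag}(\boldsymbol\pi),\qquad\boldsymbol\Lambda=\boldsymbol\Pi-\mathbf G\boldsymbol\Pi^{-1}\mathbf G .$$
The matrix $\boldsymbol\Lambda$ is the Laplacian of the two-step random walk. It is positive semidefinite, and its kernel is spanned by $\mathbf 1$. The matrix $\mathbf G$ is used only in the analysis.

For a probability vector $\mathbf a$, let $\tilde{\boldsymbol\psi}_{\mathbf a}=\sum_ka_k\tilde{\boldsymbol\psi}_k$ be the error of a fusion center that receives every local estimate without delay. Put $\mathbf f_k=a_k(\tilde{\boldsymbol\psi}_k-\tilde{\boldsymbol\psi}_{\mathbf a})$ and $[\boldsymbol\Sigma_{\mathbf a}]_{ij}=\mathbb E\{\mathbf f_i^\top\mathbf f_j\}$.

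**Theorem 2.** *Under A1–A3, for arbitrary local filters and every $\mathbf a$, almost surely,*

$$
\limsup_{T\to\infty}\sum_ka_km_k(T)\le\mathbb E\|\tilde{\boldsymbol\psi}_{\mathbf a}\|^2+2\sqrt{\tau\,\mathrm{Tr}(\boldsymbol\Lambda^+\boldsymbol\Sigma_{\mathbf a})}. \tag{19}
$$

*Each $\limsup m_k(T)$ satisfies the same bound with $\tau$ times the diameter added.*

*Proof.* By (8), $\sum_{k,\ell}G_{k\ell}\delta_{k\ell}\le\tau+o(1)$. For each $\ell$, minimizing over $\mathbf r_\ell$ gives
$$\sum_kG_{k\ell}\|\mathbf h_k-\mathbf r_\ell\|_T^2\ge\sum_kG_{k\ell}\|\mathbf h_k\|_T^2-\frac1{\pi_\ell}\Big\|\sum_kG_{k\ell}\mathbf h_k\Big\|_T^2 .$$
Summing over $\ell$, we get $\sum_{i,j}\Lambda_{ij}\langle\mathbf h_i,\mathbf h_j\rangle_T\le\tau+o(1)$. Since $\sum_k\mathbf f_k=\mathbf 0$, Cauchy–Schwarz in the metric $\boldsymbol\Lambda$ yields
$$\sum_k\langle\mathbf f_k,\mathbf h_k\rangle_T\le\sqrt{\tau\,\mathrm{Tr}(\boldsymbol\Lambda^+\boldsymbol\Sigma_{\mathbf a})}+o(1).$$

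Next, (7) with $\mathbf z=\tilde{\boldsymbol\psi}_k$ reduces to $m_k(T)\le\langle\tilde{\boldsymbol\psi}_k,\mathbf h_k\rangle_T+o(1)$. Hence
$$\sum_ka_km_k(T)\le\sum_ka_k\langle\tilde{\boldsymbol\psi}_{\mathbf a},\mathbf h_k\rangle_T+\sum_k\langle\mathbf f_k,\mathbf h_k\rangle_T+o(1).$$
The first sum on the right is at most $\frac12\mathbb E\|\tilde{\boldsymbol\psi}_{\mathbf a}\|^2+\frac12\sum_ka_km_k(T)+o(1)$. Rearranging gives (19). The last claim follows from (8). ∎

### E. Steady-state MSD and the critical network size

From now on, take $a_k=J_k/J$. Let $1=\lambda_1,\dots,\lambda_N$ be the eigenvalues of $\boldsymbol\Pi^{-1}\mathbf G$, and define

$$
K=\mathrm{Tr}\big[\boldsymbol\Lambda^+(\mathrm{diag}(\mathbf a)-\mathbf a\mathbf a^\top)\big]\ \le\ \max_k\frac{a_k}{\pi_k}\,\sum_{i=2}^N\frac1{1-\lambda_i^2}. \tag{20}
$$

For $\mathbf a=\boldsymbol\pi$, equality follows by diagonalization. The general case follows because a variance under $\mathbf a$ is at most $\max_k(a_k/\pi_k)$ times the variance under $\boldsymbol\pi$.

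The sum in (20) is the Kemeny constant of the two-step walk, which also governs noisy consensus [19]. If $J_{\max}/J_{\min}$ is bounded, then $K=O(N)$ for regular graphs whose nontrivial eigenvalues stay away from $\pm1$. These include complete graphs and two-sided expanders of bounded degree.

Let node $k$ run the least-mean-squares (LMS) algorithm with step size $\mu/\sigma_{u,k}^2$, where $\mu$ is below a constant that depends only on $M$. Appendix B shows that A3 holds in steady state. It also gives a decomposition $\tilde{\boldsymbol\psi}_k=\boldsymbol\chi+\boldsymbol\xi_k$ into a common lag error and mutually orthogonal noise errors, with

$$
\mathbb E\|\boldsymbol\chi\|^2\le\frac\tau{2\mu},\qquad a_k\,\mathbb E\|\boldsymbol\xi_k\|^2\le\nu:=\frac\tau{\alpha N_e}\cdot\frac{\mu+(M+1)\alpha}{2-(M+2)\mu}. \tag{21}
$$

Thus $\mathbb E\|\tilde{\boldsymbol\psi}_{\mathbf a}\|^2\le\tau/(2\mu)+\nu$. For every $\mathbf b\in\mathbb R^N$,
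$$\mathbf b^\top\boldsymbol\Sigma_{\mathbf a}\mathbf b=\sum_ka_k^2\,\mathbb E\|\boldsymbol\xi_k\|^2(b_k-\mathbf a^\top\mathbf b)^2\le\nu\,\mathbf b^\top(\mathrm{diag}(\mathbf a)-\mathbf a\mathbf a^\top)\mathbf b .$$
The right side of (19) is therefore at most $\tau/(2\mu)+\nu+2\sqrt{\tau K\nu}$. With the choice $\mu=\sqrt{\alpha n_0}$, this becomes

$$
\limsup_{T\to\infty}\sum_ka_km_k(T)\le(1+\varepsilon_\alpha)\,\frac\tau\mu\left[\frac12+\frac{n_0}{2N_e}+\sqrt{\frac{2K}{N_e}}\Big(\frac{n_0}{N_*}\Big)^{3/4}\right]. \tag{22}
$$

Since $\sqrt\alpha\le\mu\le\alpha^{1/3}$, the term $\varepsilon_\alpha$ can be chosen to depend only on $M$ and $\alpha$, and it vanishes as $\alpha\to0$.

**Theorem 3 (cube-root law).** *Fix $M$. Consider a sequence of networks with $\alpha\to0$, $J_{\max}/J_{\min}$ bounded and $K=O(N)$. The following statements hold a.s., with asymptotic notation referring to this sequence.*

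*(i) For all local filters satisfying A3, the long-run MSD of every node is eventually at least $\max\{\mathrm{MSD}_c,\ 0.46\,\tau N_*\}$. LMS nodes with $\mu=\sqrt{\alpha n_0}$ achieve*
$$\limsup_{T\to\infty}\frac1N\sum_km_k(T)=O(\mathrm{MSD}_c+\tau N_*).$$

*(ii) If $N/N_*\to0$, these LMS nodes achieve $\limsup_Tm_k(T)\le(1+o(1))\,\mathrm{MSD}_c$ at every node.*

*(iii) If $N/N_*$ is bounded away from zero, there is $c>0$ such that, eventually, $\liminf_Tm_k(T)\ge(1+c)\,\mathrm{MSD}_c$ at every node, for all local filters satisfying A3.*

*Proof.* Here $N_e$ is of order $N$, and each $a_k$ is of order $1/N$. Part (i) follows from Theorem 1 and (22), because $1/\mu=\max\{(\alpha N_e)^{-1/2},N_*\}$.

In case (ii), $n_0=N_e$ eventually. The bracket in (22) tends to one, and $\tau/\mu=(1+o(1))\mathrm{MSD}_c$. The diameter term is at most $\tau N$, which is negligible since $N\mu=O((N/N_*)^{3/2})$.

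In case (iii), combine (13) with $\mathrm{MSD}_c\le\tau(\alpha n_0)^{-1/2}$. The relative excess is at least $(1-o(1))(n_0/N_*)^{3/2}/200$, which is bounded away from zero. ∎

For a complete graph of equally informed nodes, $K/N\to1$. If $N/N_*\to\infty$, then (22) gives $(\frac12+\sqrt2+o(1))\tau N_*$. For slow drifts, the best MSD over all undirected networks and all local filters thus lies between $0.46\,\tau N_*$ and $1.92\,\tau N_*$.

The recursion (3) itself does not impose this floor on the network-averaged MSD. On the same complete graph, fix a small $\mu$, let $\lceil\sqrt N\rceil$ nodes use $c_{kk}=1$, and let the others average the estimates of those nodes. By (21), as $N\to\infty$ the network MSD tends to $\mathbb E\|\boldsymbol\chi\|^2+\tau\le\tau[1+1/(2\mu)]$. Node-wise and network-wide minimization coincide within a single iteration, as noted in [1]. In steady state, however, they can differ by the unbounded factor $N_*$, up to a constant.

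## IV. LS Combiners Without Feedback

D-ATC removes the feedback from combination to adaptation, but combined estimates still return to the nodes that produced them. Lemma 2 relies on this second loop. We now open it and leave the learning rule unchanged.

Choose a rooted spanning tree of depth $D\ge1$. Run (2)–(4) with $\bar{\mathcal N}_k$ equal to the set of children of $k$. Relay the estimate of the root down the tree, one hop per iteration. Each node outputs the latest root estimate that it has received, and it transmits at most two vectors per iteration.

**Theorem 4.** *With the LMS nodes of (21), the time-averaged MSD of every output a.s. has upper limit at most*
$$\frac\tau{2\mu}+\nu+2\tau D .$$
*For fixed $M$ and $\mu=\sqrt{\alpha N_e}$, the ratio of this bound to $\mathrm{MSD}_c$ tends to one whenever $N_eD^2/N_*^3\to0$.*

*Proof.* Let $A_k$ be the sum of the $a_j$ over the subtree of $k$. Put $D_k=D-\mathrm{depth}(k)$ and $\Gamma_k=\mathbb E\|\boldsymbol\chi\|^2+\tau D_k$. We show by induction from the leaves that
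$$m_k(T)\le\Gamma_k+\nu/A_k+o(1).$$

Each column of $\tilde{\mathbf X}_k(n)$ is a convex combination, with slow weights, of errors $\mathbf w_o(n)-\boldsymbol\psi_j(n-s)$ with $s\le D_k$. Different columns involve disjoint sets of nodes $j$. Given the increments $\mathbf q$, the errors of different nodes are independent, and their conditional means have power $\mathbb E\|\boldsymbol\chi\|^2+\tau s\le\Gamma_k$. By F2, the inner product $\langle\cdot,\cdot\rangle_T$ of two different columns is at most $\Gamma_k+o(1)$.

The local column has squared norm at most $\Gamma_k+\nu/a_k+o(1)$. By induction, the column of child $\ell$ has squared norm
$$m_\ell(T)+\tau+o(1)\le\Gamma_k+\nu/A_\ell+o(1).$$
The combination $\mathbf z$ with weights $a_k/A_k$ and $A_\ell/A_k$ therefore satisfies $\|\mathbf z\|_T^2\le\Gamma_k+\nu/A_k+o(1)$. Inequality (7) completes the induction.

At the root, $A_k=1$ and $D_k=D$. Each relay hop adds $\tau+o(1)$, as in Lemma 2. This proves the bound. For $\mu=\sqrt{\alpha N_e}$, the stated condition is $\mu D\to0$. Under it, both the bound and $\mathrm{MSD}_c$ are asymptotic to $\tau/\mu$. ∎

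On graphs of small diameter, opening the loop thus raises the number of nodes that LS combiners can exploit from $N_*$ to nearly $N_*^3$.

## V. Conclusions and Future Work

Node-wise LS combiners in D-ATC can reach the centralized tracking bound on well-connected networks whose size is small compared with $N_*$. Beyond that size the MSD saturates at order $N_*\mathrm{Tr}(\mathbf Q)$. More nodes, more bidirectional links and better local filters cannot lower this order. Removing the feedback among the combiners does lower it, at the cost of maintaining a spanning tree.

Several questions remain open. We have not determined the exact constant in the floor, or the critical size for graphs with $K\gg N$. The analysis assumes white Gaussian regressors, and the matching upper bounds use step sizes tuned to the statistics. It does not cover forgetting factors below one or the clipped implementation of [1]. Finally, the proof of Theorem 1 uses the nonnegativity of the combiners. In view of [11], it would be interesting to know whether the affine combiners of [2] can escape the floor in heterogeneous networks while remaining stable.

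## Appendix A: Proof of Lemma 1

The log-determinant estimate in Step 1 is classical in LS and online regression [18], [20]. Using it to bound the signals of the loop follows the approach of Guo and Chen [21] to self-tuning regulators.

*Step 1: LS algebra.* Fix $k$ and drop it where possible. Let
$$\mathbf e(n)=d_k(n)\mathbf 1-\mathbf X_k^\top(n-1)\mathbf u_k(n)=\big[\tilde{\mathbf X}_k(n-1)+\mathbf q(n)\mathbf 1^\top\big]^\top\mathbf u_k(n)+v_k(n)\mathbf 1 .$$
On the simplex, the cost in (4) equals $\mathbf c^\top\mathbf P_n\mathbf c$, where $\mathbf P_n=\epsilon\mathbf I+\sum_{i\le n}\mathbf e(i)\mathbf e^\top(i)$. Denote its minimum by $V_n$, and put
$$\check e_n=\mathbf e^\top(n)\mathbf c(n-1),\qquad\rho_n=\mathbf e^\top(n)\mathbf P_n^{-1}\mathbf e(n),\qquad\boldsymbol\Delta_n=\mathbf c(n)-\mathbf c(n-1).$$

Optimality at times $n-1$ and $n$ gives
$$\boldsymbol\Delta_n^\top\mathbf P_{n-1}\mathbf c(n-1)\ge0\ge\boldsymbol\Delta_n^\top\mathbf P_n\mathbf c(n).$$
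Subtracting, $\boldsymbol\Delta_n^\top\mathbf P_n\boldsymbol\Delta_n\le-\check e_n\mathbf e^\top(n)\boldsymbol\Delta_n$. By Cauchy–Schwarz, $\epsilon\|\boldsymbol\Delta_n\|^2\le\check e_n^2\rho_n$. Expanding $V_n$ around $\mathbf c(n-1)$ also gives
$$\check e_n^2\ \ge\ V_n-V_{n-1}\ \ge\ \check e_n^2+2\check e_n\mathbf e^\top(n)\boldsymbol\Delta_n+\boldsymbol\Delta_n^\top\mathbf P_n\boldsymbol\Delta_n\ \ge\ \check e_n^2(1-\rho_n).$$

Finally, $\rho_n=1-\det\mathbf P_{n-1}/\det\mathbf P_n\le\log(\det\mathbf P_n/\det\mathbf P_{n-1})$. With $R_T=(\max_{n\le T}\check e_n^2)\log\det(\mathbf P_T/\epsilon)$, we conclude that

$$
\epsilon\sum_{n\le T}\|\boldsymbol\Delta_n\|^2\le R_T,\qquad\Big|V_T-V_0-\sum_{n\le T}\check e_n^2\Big|\le R_T. \tag{23}
$$

*Step 2: large errors build up slowly.* Let
$$B(n)=\max_j\|\tilde{\mathbf w}_j(n)\|,\qquad B_T^*=\max_{0\le n<T}B(n),\qquad S_T=T+\sum_{0\le n<T}B^2(n).$$
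Let $b_T$ be the maximum of $B(0)$ and all $\|\tilde{\boldsymbol\psi}_j(n)\|$ with $n\le T$. Let $\omega_T=1+\max_{n\le T}\|\mathbf q(n)\|$. By Borel–Cantelli, $b_T=O(T^{1/4})$, while $\omega_T$ and the running maxima of the regressors and noises are $O(\sqrt{\log T})$.

Convexity of (3) gives
$$B(n)\le\max\{b_T,\ B(n-1)+\omega_T\},\qquad 1\le n\le T.$$
In particular, $B$ grows at most polynomially, so $\log\det(\mathbf P_T/\epsilon)=O(\log T)$.

Suppose that $B_T^*>2b_T$. Going backward from the maximizing instant, $B$ stays at least $B_T^*/2$ during at least $B_T^*/(2\omega_T)$ instants. Thus $S_T\ge(B_T^*)^3/(8\omega_T)$. In all cases,
$$B_T^*\le2b_T+2(\omega_TS_T)^{1/3}.$$
Since $S_T\ge T$ and $\check e_n=\mathbf u_k^\top(n)[\tilde{\mathbf w}_k(n-1)+\mathbf q(n)]+v_k(n)$, it follows that

$$
(B_T^*)^2=O(S_T^{3/4}),\qquad R_T=O(S_T^{2/3}\log^3T)=O(S_T^{3/4}). \tag{24}
$$

*Step 3: stability.* With $\kappa=\sigma_{u,k}^2\tau+\sigma_{v,k}^2$, we have
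$$\mathbb E\{\check e_n^2\mid\mathcal F_{n-1}\}=\sigma_{u,k}^2\|\tilde{\mathbf w}_k(n-1)\|^2+\kappa.$$
The conditional variance is at most a constant times $1+B^4(n-1)$. By (24), these variances add up to $O(S_T^{7/4})$. Hence F1 gives

$$
\sum_{n\le T}\check e_n^2=\sigma_{u,k}^2\sum_{0\le n<T}\|\tilde{\mathbf w}_k(n)\|^2+\kappa T+o(S_T). \tag{25}
$$

Using the local filter alone is feasible in (4), so $V_T=O(T)$ by A3. Equations (23)–(25) then give
$$\sum_{n<T}\|\tilde{\mathbf w}_k(n)\|^2\le O(T)+o(S_T).$$
Summing over $k$ yields $S_T=O(T)$. Together with (23) and (24), this proves (a) and (b).

*Step 4: optimality.* We have
$$\mathbb E\{\mathbf e(n)\mathbf e^\top(n)\mid\mathcal F_{n-1}\}=\sigma_{u,k}^2\tilde{\mathbf X}_k^\top(n-1)\tilde{\mathbf X}_k(n-1)+\kappa\mathbf 1\mathbf 1^\top.$$
By (a) and A3, the conditional variances of the entries add up to $O(T^{7/4})$. By F1,

$$
\frac1T\mathbf P_T=\frac{\sigma_{u,k}^2}T\sum_{n\le T}\tilde{\mathbf X}_k^\top(n)\tilde{\mathbf X}_k(n)+\kappa\mathbf 1\mathbf 1^\top+o(1). \tag{26}
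$$

Thus $V_T/T=\sigma_{u,k}^2\|\mathbf h_k\|_T^2+\kappa+o(1)$. By (23) and (25), also $V_T/T=\sigma_{u,k}^2m_k(T)+\kappa+o(1)$. This proves the first part of (c).

For $\mathbf c\in\mathcal C_k$, optimality of $\mathbf c(T)$ gives
$$[\mathbf c-\mathbf c(T)]^\top\mathbf P_T[\mathbf c-\mathbf c(T)]\le\mathbf c^\top\mathbf P_T\mathbf c-V_T.$$
After inserting (26), the terms in $\kappa$ cancel, and (7) follows. ∎

## Appendix B: Steady State of the LMS Nodes

Let $\mathbf A_k(n)=\mathbf I-\mu\,\mathbf u_k(n)\mathbf u_k^\top(n)/\sigma_{u,k}^2$. The local error satisfies
$$\tilde{\boldsymbol\psi}_k(n)=\mathbf A_k(n)\big[\tilde{\boldsymbol\psi}_k(n-1)+\mathbf q(n)\big]-\mu\,\mathbf u_k(n)v_k(n)/\sigma_{u,k}^2 .$$
By isotropy, $\mathbb E\|\mathbf A_k\mathbf b\|^4=[1-4\mu+O(\mu^2)]\|\mathbf b\|^4$ as $\mu\to0$, with a constant that depends only on $M$. For small $\mu$, the recursion is therefore a contraction in $L^4$. Extending the inputs to negative times and iterating backward gives a stationary solution that is a function of the i.i.d. inputs. This solution satisfies A3.

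Let $\boldsymbol\chi(n)$ be the conditional mean of $\tilde{\boldsymbol\psi}_k(n)$ given all the increments. It obeys
$$\boldsymbol\chi(n)=(1-\mu)[\boldsymbol\chi(n-1)+\mathbf q(n)],$$
so it is the same for all nodes, and
$$\mathbb E\|\boldsymbol\chi\|^2=\frac{\tau(1-\mu)^2}{\mu(2-\mu)}\le\frac\tau{2\mu}.$$
Given the increments, the processes $\boldsymbol\xi_k=\tilde{\boldsymbol\psi}_k-\boldsymbol\chi$ are independent and have zero mean. They are thus orthogonal to each other and to $\boldsymbol\chi$.

For Gaussian regressors, $\mathbb E\mathbf A_k^2=[1-2\mu+(M+2)\mu^2]\mathbf I$. Therefore
$$\zeta_k=[1-2\mu+(M+2)\mu^2](\zeta_k+\tau)+\mu^2M/J_k.$$
Solving for $\zeta_k$ and subtracting $\mathbb E\|\boldsymbol\chi\|^2$,
$$\mathbb E\|\boldsymbol\xi_k\|^2=\frac{\mu M/J_k+(M+1)\tau/(2-\mu)}{2-(M+2)\mu}.$$
Multiplying by $a_k=J_k/J\le1/N_e$ and using $M/J=\tau/(\alpha N_e)$ gives (21).
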